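# When the matrix completion quasi-Newton update preconditions a two-point boundary value problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The local theory of Yamashita's matrix completion quasi-Newton (MCQN) method requires an initial matrix close to the inverse Hessian. We ask how the method behaves on a discretized differential equation when the initial matrix is only diagonal. We treat the BFGS version on uniformly convex semilinear two-point boundary value problems with $n$ unknowns, and obtain bounds in which $n$ is replaced by a number $N\le n$ computed from the first step. After one update, the preconditioned Hessian has condition number $e^{O(N)}$. With Jacobi scaling and unit or exact steps, convergence becomes superlinear after $O(N)$ iterations. With exact steps and an explicit range of other scalings, it becomes linear, at a rate independent of $n$, after $O(N)$ iterations. The rates are global for quadratic objectives and local otherwise. For Neumann conditions and a Lipschitz initial residual without zeros, $N$ is bounded, so the iteration count is mesh independent. On a quadratic problem of this kind, the conjugate gradient, BFGS and L-BFGS methods need more than $n/4$ iterations. Finitely many simple zeros give $N=O(\sqrt n)$, also for Dirichlet conditions if the residual vanishes at both ends.

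**Keywords** Quasi-Newton method · Positive definite matrix completion · Mesh independence · Preconditioning

**Mathematics Subject Classification** 90C53 · 90C06 · 65F08 · 65L10

## 1 Introduction

We study the minimization over $\mathbb R^n$, for large $n$, of

$$
f(x)=\frac12\sum_{i=1}^{n-1}a(ih)\,\big(x(i+1)-x(i)\big)^2+\nu\big(a(0)x(1)^2+a(1)x(n)^2\big)+h^2\sum_{i=1}^nW(t_i,x(i)). \tag{1}
$$

Here $h=1/n$, $t_i=(i-\frac12)h$, $\nu\in\{0,1\}$, and $x(i)$ is the $i$th component of $x$. The equation $\nabla f(x)=0$ is the cell-centred difference scheme for

$$
-(au')'+W_u(t,u)=0\quad\text{on }(0,1), \tag{2}
$$

with homogeneous Neumann conditions if $\nu=0$ and homogeneous Dirichlet conditions if $\nu=1$. The Hessian is tridiagonal, and its condition number is of order $n^2$.

A quasi-Newton method sets $x_{k+1}=x_k-\alpha_kH_kg_k$, where $g_k=\nabla f(x_k)$ and $\alpha_k>0$. Put $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\sigma_k=s_k^Ty_k$. The BFGS update of $H_k$ is

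$$
H_k'=\Big(I-\frac{s_ky_k^T}{\sigma_k}\Big)H_k\Big(I-\frac{y_ks_k^T}{\sigma_k}\Big)+\frac{s_ks_k^T}{\sigma_k}. \tag{3}
$$

The MCQN method of Yamashita [18] computes only the three central diagonals of $H_k'$. It takes as $H_{k+1}$ the positive definite matrix of largest determinant with these diagonals. An update costs $O(n)$ operations. Below, MCQN always means this tridiagonal BFGS version.

Local superlinear convergence was proved for the DFP version in [18], and for Broyden's convex family by Dai and Yamashita [3]. The same authors proved global convergence for uniformly convex functions of two variables [2]. These results do not describe how the iteration count grows with $n$. For the dense BFGS method, the explicit bound of Rodomanov and Nesterov [16] guarantees superlinear convergence on (1) after $O(n\ln n)$ iterations.

Secant methods have also been analysed in function spaces, by Griewank [7] and by Kelley and Sachs [11,12], among others. There the initial operator is close to the true derivative, and superlinear convergence relies on the difference being compact. For (2), this means that the second-order part of the operator is supplied to the method in advance.

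An experiment in [18, Table 2] suggests that MCQN may sometimes find that part by itself. On a boundary value problem it took 50, 54 and 402 iterations for $n=10^2,10^3,10^4$. At $n=10^3$, BFGS took 571 and L-BFGS took 3117. We therefore ask: *can the completion turn a diagonal initial matrix into an approximate inverse of a differential operator?*

We show that one update can suffice. The relevant quantity is

$$
N=\sum_{i=1}^n\frac{1}{1+s_0(i)^2/\sigma_0}\le n. \tag{4}
$$

Let $A$ be the Hessian at the minimizer and let $H_0=\operatorname{diag}(\theta(t_i))$. Suppose that $a$ and $\theta$ are positive and Lipschitz, and that the problem is uniformly convex with bounded, Lipschitz $W_{uu}$ (Assumption 1). Then the following hold, with $C$ independent of $n$.

1. The first update gives $e^{-CN}A^{-1}\preceq H_1\preceq CN\,A^{-1}$ (Theorem 1).
2. For the Jacobi scaling $\theta=1/(2a)$ and unit or exact steps, the relative error after $k+1$ iterations is at most $(CN/k)^{k/2}$ when $k\ge CN$. For exact steps and an explicit range of scalings, which includes $H_0=I$ when $a\equiv1$, relative error $\varepsilon$ is reached in $O(N+\ln(1/\varepsilon))$ iterations. Both statements hold from every $x_0$ if $f$ is quadratic, and for initial error at most $e^{-CN}$ otherwise (Theorem 2).
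3. Suppose that the initial residual is Lipschitz and, in the Dirichlet case, vanishes at both ends. Then $N=O(1)$ if it has no zeros, $N=O(\sqrt n)$ if it has finitely many zeros, all simple, and $N=o(n)$ if its zero set has measure zero (Lemma 6).

On quadratic examples with $N=O(1)$ and $N=O(\sqrt n)$, every method that stays in the span of its gradients needs more than $n/4$ iterations. Some condition on the residual is needed, since one that vanishes on an interval can force MCQN to take $\Omega(n)$ iterations (Theorem 3).

To our knowledge, this is the first mesh independence result for a secant method on (2) that starts from a diagonal matrix and forms its updates only from the pairs $(s_k,y_k)$. With other information the problem is easier. A few extra gradient differences recover a tridiagonal Hessian [15], and partitioned updates [8] use the gradients of the individual terms of $f$. Such schemes are compared numerically on discretized problems in [13].

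The proofs build on several earlier ideas. Our potential is the trace–determinant function of Byrd and Nocedal [1], with the determinant replaced by a weighted product of Cholesky pivots, that is, a generalized power function [4]. The decrease of the unweighted potential under completion is [18, Lemma 2]. Coupling a potential to the gradient norm in the current metric follows [16]. Improving a preconditioner by means of one smooth vector is familiar from modified incomplete factorizations [10].

Section 2 introduces the potential and describes how it changes under the update. Section 3 analyses the first iteration, and Section 4 derives the convergence rates. Section 5 gives the lower bounds, and Section 6 lists what is not covered.

We write $X\preceq Y$ if $Y-X$ is positive semidefinite, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|p\|_X^2=p^TXp$. We also put $\phi(t)=t-1-\ln t\ge0$ for $t>0$. If some $g_k$ vanishes, the method has terminated and all later errors are taken to be zero. We assume $g_0\ne0$.

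## 2 Positive definite matrix completion and pivots

The pivots of a positive definite matrix $H$ are

$$
d_i(H)=\min\{p^THp \mid p(i)=1,\ p(j)=0\text{ for }j>i\}. \tag{5}
$$

They are the squared diagonal entries of its Cholesky factor, so their product is $\det H$. By (5), $H\preceq \tilde H$ implies $d_i(H)\le d_i(\tilde H)$.

Let $\hat H$ be the maximum-determinant positive definite completion of the tridiagonal part of $H$. It exists, is unique, has a tridiagonal inverse, and satisfies

$$
\hat H_{ij}=\frac{H_{i,i-1}}{H_{i-1,i-1}}\,\hat H_{i-1,j}\qquad(j<i); \tag{6}
$$

see [6,9,17] and [18, Sect. 3].

**Lemma 1** *We have $d_1(\hat H)=H_{11}$. For $i\ge2$, $d_i(\hat H)$ is the second pivot of the principal submatrix of $H$ on $\{i-1,i\}$. In particular, $d_i(\hat H)\ge d_i(H)$ for all $i$.*

*Proof* For $i\ge 2$, let $p(i)=1$, $p(i-1)=-H_{i,i-1}/H_{i-1,i-1}$, and $p(j)=0$ otherwise. By (6), $(\hat Hp)(j)=0$ for $j<i$, so $p$ attains the minimum (5) for $\hat H$. The minimum value $p^T\hat Hp=p^THp$ is the stated pivot. It is at least $d_i(H)$ by (5). □

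**Example 1** Let $H=\frac12I+n\mathbf 1\mathbf 1^T$, where $\mathbf 1$ is the vector of ones. Then

$$
\hat H_{ij}=\big(n+\tfrac12\big)\big(1+\tfrac1{2n}\big)^{-|i-j|}\approx n\,e^{-|t_i-t_j|/2}.
$$

The kernel $e^{-|t-t'|/2}$ is the fundamental solution of $-u''+u/4$. Thus completion converts a rank-one correction of a diagonal matrix into the Green's matrix of a second-order operator. This is the mechanism behind Theorem 1.

For the rest of this section, $A$ is any positive definite tridiagonal matrix. Write $A=R^TR$ with $R$ lower triangular, and put

$$
\rho_i=R_{ii}^2=\min\{p^TAp\mid p(i)=1,\ p(j)=0\text{ for }j<i\}. \tag{7}
$$

Given weights $w_i$ and bounds $0<w_-\le w_i\le w_+$, define

$$
\Phi(H)=\frac1{w_-}\left[\operatorname{trace}(AH)-\sum_{i=1}^nw_i\Big(1+\ln\frac{\rho_i\,d_i(H)}{w_i}\Big)\right]. \tag{8}
$$

When $w_-=w_+=1$, this is $\operatorname{trace}(AH)-\ln\det(AH)-n$.

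**Lemma 2** *Every positive definite $H$ satisfies $\Phi(H)\ge0$ and*

$$
w_-e^{-1-\Phi(H)}A^{-1}\preceq H\preceq2w_+\big(1+\Phi(H)\big)A^{-1}.
$$

*Proof* Let $H=LL^T$ be the Cholesky factorization and let $K=RL$. Then $K$ is lower triangular, $K_{ii}^2=\rho_id_i(H)$, and

$$
w_-\Phi(H)=\sum_{i>j}K_{ij}^2+\sum_iw_i\,\phi(K_{ii}^2/w_i).
$$

The eigenvalues $\lambda_j$ of $M=K\operatorname{diag}(w_i)^{-1}K^T$ therefore satisfy

$$
0\le\sum_j\phi(\lambda_j)=\sum_{i>j}\frac{K_{ij}^2}{w_j}+\sum_i\phi(K_{ii}^2/w_i)\le\Phi(H).
$$

Since $\phi(\lambda)\ge\max\{-1-\ln\lambda,\ \lambda/2-1\}$, they lie in $[e^{-1-\Phi(H)},\,2(1+\Phi(H))]$. Finally, $w_-M\preceq KK^T=RHR^T\preceq w_+M$. □

Completion may increase the norm $g^THg$ of a gradient. The next lemma shows that any large increase is offset by a decrease of $\Phi$.

**Lemma 3** *For every positive definite $H$, every $g\in\mathbb R^n$ and every $\kappa\ge2$,*

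$$
g^T\hat Hg\;e^{\kappa\Phi(\hat H)}\le\frac e2\;g^THg\;e^{\kappa\Phi(H)}.
$$

*Proof* Let $g\ne0$ and $\tau=g^THg/g^T\hat Hg$. Both $A$ and $\hat H^{-1}$ are tridiagonal, so $\operatorname{trace}(A\hat H)=\operatorname{trace}(AH)$ and $\operatorname{trace}(\hat H^{-1}H)=n$. Let $\lambda_j$ be the eigenvalues of $\hat H^{-1}H$. By Lemma 1,

$$
\Phi(H)-\Phi(\hat H)=\sum_i\frac{w_i}{w_-}\ln\frac{d_i(\hat H)}{d_i(H)}\ge-\ln\det(\hat H^{-1}H)=\sum_j\phi(\lambda_j)\ge\phi(\tau).
$$

The last inequality holds because $\phi$ is convex and nonnegative, and $\tau$ lies between the extreme $\lambda_j$. The claim follows from $\tau^{-1}e^{-\kappa\phi(\tau)}\le\tau e^{2-2\tau}\le e/2$. □

**Lemma 4** *Let $H$ be positive definite, let $s=-\alpha Hg$ with $\alpha>0$, and let $\sigma=s^Ty>0$. Let $H'$ be the BFGS update (3), and put*

$$
\eta=\frac{y^THy}{\sigma},\qquad\beta=\frac{s^TH^{-1}s}{\sigma},\qquad m=\eta\beta,\qquad\Delta=\frac{\big((1+\eta)s-2Hy\big)^T(As-y)}{\sigma},
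$$

$$
\chi(\eta)=\frac{1-\eta}{w_-}+\ln\eta+\Big(\frac{w_+}{w_-}-1\Big)\ln(1+\eta).
$$

*Then $m\ge1$, and*

$$
\operatorname{trace}(AH')=\operatorname{trace}(AH)+1-\eta+\Delta, \tag{9}
$$

$$
\Phi(H')\le\Phi(H)+\chi(\eta)-\ln m+\Delta/w_-, \tag{10}
$$

$$
(g+y)^TH'(g+y)=\Big(m-1+\frac{(\alpha-\beta)^2}{\beta}\Big)g^THg. \tag{11}
$$

*Moreover, $s^T(g+y)=0$ if and only if $\alpha=\beta$.*

*Proof* The Cauchy–Schwarz inequality gives $m\ge1$. By (3), the trace changes by $((1+\eta)s-2Hy)^TAs/\sigma$. Writing $As=y+(As-y)$ gives (9).

Let $H^\circ=(H^{-1}+yy^T/\sigma)^{-1}$. The standard formula

$$
(H')^{-1}=H^{-1}-\frac{H^{-1}ss^TH^{-1}}{s^TH^{-1}s}+\frac{yy^T}{\sigma}
$$

gives

$$
H^\circ\preceq H,\qquad H^\circ\preceq H',\qquad\frac{\det H}{\det H^\circ}=1+\eta,\qquad\frac{\det H'}{\det H}=\beta. \tag{12}
$$

No pivot increases from $H$ to $H^\circ$, and no pivot decreases from $H^\circ$ to $H'$. Hence

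$$
\sum_iw_i\ln\frac{d_i(H')}{d_i(H)}\ge w_-\ln\big(\beta(1+\eta)\big)-w_+\ln(1+\eta).
$$

Together with (9) and $\ln\beta=\ln m-\ln\eta$, this proves (10).

Put $G=g^THg$. Then $s^Tg=-\alpha G$, $g^THy=-\sigma/\alpha$ and $\sigma=\alpha^2G/\beta$. Thus $s^T(g+y)=\alpha G(\alpha-\beta)/\beta$, which proves the last assertion. By (3), the left side of (11) equals

$$
\Big\|g+\frac{\alpha G}{\sigma}y\Big\|_H^2+\frac{(s^T(g+y))^2}{\sigma}=(G-2G+mG)+\frac{(\alpha-\beta)^2}{\beta}G. \qquad\square
$$

## 3 The first MCQN update as a preconditioner

We return to problem (1), with $n\ge2$.

**Assumption 1**

(i) The functions $a$ and $\theta$ are positive and Lipschitz on $[0,1]$, and $H_0=\operatorname{diag}(\theta(t_i))$.

(ii) Each $W(t,\cdot)$ is twice differentiable, and $W_{uu}(t,\cdot)$ is Lipschitz uniformly in $t$.

(iii) We have $0\le c_0\le W_{uu}\le c_1$, with $c_0>0$ if $\nu=0$.

Let $x_*$ be the minimizer of $f$, and put

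$$
A=\nabla^2f(x_*),\qquad E_k=\sqrt n\,\|x_k-x_*\|_A.
$$

With this scaling, $E_k$ is a discrete $H^1$ norm of the error. In (8) we use the weights

$$
w_i=w(t_i),\qquad w=2a\theta,
$$

with fixed bounds $0<w_-\le w(t)\le w_+$. The choice $w\equiv1$ is called the Jacobi scaling, since $A_{ii}=2a(t_i)+O(h)$ for $1<i<n$.

The quantities of Lemma 4 at iteration $k$ carry the subscript $k$. A step length is called *admissible* if

$$
|\alpha_k-\beta_k|\le|1-\beta_k|. \tag{13}
$$

The unit step is admissible. So is the exact line search, for which $\alpha_k=\beta_k$. For quadratic $f$, condition (13) says that $f(x_{k+1})\le f(x_k-H_kg_k)$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend on $a,\theta,W,w_\pm$, but not on $n$, $k$ or $x_0$. We write $X\asymp Y$ for $cY\le X\le CY$.

**Lemma 5** *Under Assumption 1, the following hold.*

(a) *We have $\|A\|\le C$ and $\|p\|_\infty^2\le Cn\|p\|_A^2$ for all $p$. Consequently, $|(A^{-1})_{ij}|\le Cn$.*

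(b) *We have $\sigma_k\asymp\|s_k\|_A^2\asymp\|y_k\|_{A^{-1}}^2$ and $n\|g_k\|_{A^{-1}}^2\asymp E_k^2$.*

(c) *If $H_k\preceq\Lambda A^{-1}$ with $\Lambda\ge1$, then $\eta_k\le C\Lambda$ and $|\Delta_k|\le C\Lambda\min\{1,E_k+E_{k+1}\}$. If also $\alpha_k$ is admissible, then $E_{k+1}\le C\Lambda E_k$.*

*Proof* (a) The bound on $\|A\|$ is clear. Let $B=\nabla^2f(x)$ for any $x$. We have

$$
\|p\|_\infty\le\min_i|p(i)|+\sum_i|p(i+1)-p(i)|.
$$

The square of the sum is at most $Cn\,p^TBp$. The square of the minimum is at most $h\|p\|^2\le n\,p^TBp/c_0$ if $\nu=0$, and at most $p(1)^2\le Cp^TBp$ if $\nu=1$. Thus $\|p\|_\infty^2\le Cn\,p^TBp$. Taking $B=A$ and using $(A^{-1})_{ii}=\max_{p\ne0}p(i)^2/p^TAp$ proves (a).

(b) The same inequality gives $h^2I\preceq C\nabla^2f(x)$ for every $x$. Two Hessians differ only in the diagonal terms $h^2W_{uu}$, so

$$
cA\preceq\nabla^2f(x)\preceq CA,\qquad\|A^{-1/2}(\nabla^2f(x)-A)A^{-1/2}\|\le C\|x-x_*\|_\infty. \tag{14}
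$$

The vectors $y_k$ and $g_k$ are obtained by applying averaged Hessians to $s_k$ and $x_k-x_*$. This gives (b).

(c) By (14) and (a),

$$
\|As_k-y_k\|_{A^{-1}}\le C\min\{1,E_k+E_{k+1}\}\,\|s_k\|_A.
$$

Also $\|H_ky_k\|_A\le\Lambda\|y_k\|_{A^{-1}}$. The bounds on $\eta_k$ and $\Delta_k$ now follow from (b).

An admissible step has $\alpha_k\le1$ or $\alpha_k\le2\beta_k$. In the first case, $\|s_k\|_A\le\Lambda\|g_k\|_{A^{-1}}$. In the second, $\sigma_k=-(\alpha_k/\beta_k)g_k^Ts_k\le-2g_k^Ts_k$, so $\|s_k\|_A\le C\|g_k\|_{A^{-1}}$. In both cases, $E_{k+1}\le C\Lambda E_k$. □

Since $\|A\|\le C$, part (c) applies at $k=0$ with $\Lambda\le C$.

**Theorem 1** *Let Assumption 1 hold, let $x_0\ne x_*$ and $\alpha_0>0$ be arbitrary, and define $N$ by (4). Then $N\ge c$ and $\Phi(H_1)\le CN$. Consequently,*

$$
e^{-CN}A^{-1}\preceq H_1\preceq CN\,A^{-1}.
$$

*Proof* We omit the subscript $0$ from $s,y,\sigma,\eta$. By Lemma 5(c), $\eta\le C$ and $|\Delta_0|\le C$. Put

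$$
z=H_0^{-1/2}s/\sqrt\sigma,\qquad v_i=1+z(i)^2,\qquad l_i=\ln(v_i/n).
$$

Then $N\asymp\sum_i1/v_i$.

*Step 1: the size of $v_i$.* Lemma 5(a) and (b) give $v_i\le Cn$. Hence $N\ge c$ and $l_i\le C$. Moreover,

$$
|s(i)-s(j)|^2\le C|i-j|\,\|s\|_A^2\le C|i-j|\,\sigma,
$$

so $v_j\le C(v_i+|i-j|)$. At least $n/2$ indices lie on one side of $i$, counting $i$ itself. Summing $1/v_j$ over them gives $N\ge c\ln(1+n/(2v_i))$. Therefore

$$
|l_i|\le CN\qquad(i=1,\dots,n). \tag{15}
$$

*Step 2: the trace.* We have $A_{ii}\theta(t_i)=w_i+O(h)$ for $1<i<n$, and the two end terms are bounded. Completion does not change the trace against $A$. Thus (9) gives

$$
\operatorname{trace}(AH_1)=\sum_iw_i+O(1). \tag{16}
$$

*Step 3: the pivots.* Let $M=H_0^{-1/2}H_0'H_0^{-1/2}$, and let $p$ be the unit vector in the direction of $H_0^{1/2}y$. Expanding (3),

$$
M=I-pp^T+zz^T+(p-\sqrt\eta\,z)(p-\sqrt\eta\,z)^T. \tag{17}
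$$

Thus $M\succeq zz^T$. By (12), also $M\succeq(I+\eta pp^T)^{-1}\succeq I/(1+\eta)$. These combine to give

$$
(2+\eta)M\succeq I+zz^T. \tag{18}
$$

Fix $i\ge2$. Let $S=\{i-1,i\}$ and $\pi_i=p(i-1)^2+p(i)^2$, so that $\sum_i\pi_i\le2$. By (17) and (18), the principal submatrix on $S$ satisfies

$$
M_{SS}\succeq\tau_i\,(I+z_Sz_S^T),\qquad\tau_i=\max\Big\{1-\pi_i,\ \frac1{2+\eta}\Big\}.
$$

Here $-\ln\tau_i\le(1-\tau_i)/\tau_i\le(2+\eta)\pi_i$. The second pivot of $I+z_Sz_S^T$ is $(v_{i-1}+v_i-1)/v_{i-1}$. With $\omega_i=\sqrt{v_{i-1}v_i}\ge1$, we have

$$
v_{i-1}+v_i-1\ge2\omega_i-1\ge2\omega_ie^{-1/\omega_i}.
$$

Lemma 1 now gives

$$
d_i(H_1)\ge2\theta(t_i)\,\tau_i\,\sqrt{v_i/v_{i-1}}\;e^{-1/\omega_i}.
$$

By (7), $\rho_i\ge a((i-1)h)\ge a(t_i)e^{-Ch}$. Hence

$$
\ln\frac{\rho_id_i(H_1)}{w_i}\ge\frac{l_i-l_{i-1}}2-\frac12\Big(\frac1{v_{i-1}}+\frac1{v_i}\Big)-C\pi_i-Ch\qquad(i\ge2). \tag{19}
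$$

For $i=1$, (7) and Lemma 5(a) give $\rho_1\ge c/n$, while (18) gives $d_1(H_1)\ge cv_1$. So

$$
\ln\frac{\rho_1d_1(H_1)}{w_1}\ge l_1-C\ge-CN. \tag{20}
$$

*Step 4: summation.* Summation by parts gives

$$
\sum_{i=2}^nw_i(l_i-l_{i-1})=w_nl_n-w_2l_1-\sum_{i=2}^{n-1}(w_{i+1}-w_i)l_i.
$$

This has absolute value at most $CN$, by (15) and the Lipschitz continuity of $w$. Multiplying (19) and (20) by the weights and adding, we obtain

$$
\sum_iw_i\ln\frac{\rho_id_i(H_1)}{w_i}\ge-CN.
$$

With (16), this proves $\Phi(H_1)\le CN$. The matrix inequalities follow from Lemma 2 and $N\ge c$. □

We next estimate $N$ in terms of the initial residual.

**Assumption 2** There is a Lipschitz function $r\not\equiv0$ on $[0,1]$, with $r(0)=r(1)=0$ if $\nu=1$, such that the starting points satisfy

$$
g_0(i)=\delta h^2\big(r(t_i)+O(h)\big)
$$

for some $\delta\ne0$, uniformly in $i$ and $n$.

When this assumption is used, constants may also depend on $r$ and on the constant in $O(h)$, but not on $\delta$.

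**Example 2** Let $W(t,u)=\frac12u^2-b(t)u$ with $b$ Lipschitz, and let $\nu=0$. The constant starting vector $x_0=\lambda\mathbf 1$ has $\delta=1$ and $r=\lambda-b$. For every load $b$, this residual has no zeros whenever $\lambda$ lies outside the range of $b$.

**Lemma 6** *Under Assumptions 1 and 2,*

$$
N\le C\sum_{i=1}^n\frac1{1+n\,r(t_i)^2}. \tag{21}
$$

*In particular:*

(a) *$N=O(1)$ if $r$ has no zeros;*

(b) *$N=O(n^{1-1/(2\mu)})$ if $|r(t)|\ge c\operatorname{dist}(t,Z)^\mu$ for a finite nonempty set $Z$ and some $\mu\ge1$;*

(c) *$N=o(n)$ if the zero set of $r$ has measure zero.*

*Proof* The step $s_0$ is a multiple of a vector $\bar s$ with $\bar s(i)=\theta(t_i)r(t_i)+O(h)$. Consecutive components of $\bar s$ differ by $O(h)$, and its end components are $O(h)$ if $\nu=1$. Hence $\|\bar s\|_A^2\le Ch$, and so $s_0(i)^2/\sigma_0\ge cn\,\bar s(i)^2$. Since $1+nr(t_i)^2\le C(1+n\bar s(i)^2)$, we obtain (21) and (a).

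In case (b), the sum in (21) is at most

$$
C\Big(1+n\int_0^\infty\frac{dt}{1+nt^{2\mu}}\Big)=O(n^{1-1/(2\mu)}).
$$

For (c), fix $T>0$. By (21), $\limsup_n N/n\le C\int_0^1(1+Tr(t)^2)^{-1}dt$. The right side tends to zero as $T\to\infty$. □

**Corollary 1** *Let Assumptions 1 and 2 hold with $\nu=0$. The ratio of the extreme eigenvalues of $H_1A$ is bounded as $n\to\infty$ if and only if $r$ has no zeros.*

*Proof* Sufficiency follows from Theorem 1 and Lemma 6(a).

Suppose that $r$ has a zero, and let $t_i$ be a nearest grid point. Then $\bar s(i)=O(h)$, while $\|\bar s\|_A^2\ge ch$ for large $n$ by Lemma 5(a). Thus $z(i)^2\le C$, and (17) gives $(H_1)_{ii}\le C$. On the other hand, $(A^{-1})_{ii}\ge1/(\mathbf 1^TA\mathbf 1)\ge n/c_1$. So the smallest eigenvalue of $H_1A$ is at most $C/n$. By (16), the largest is at least $c$ for large $n$. □

## 4 Convergence rates of the MCQN method

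Theorem 1 concerns only $H_1$, and later completions could spoil it. To control them, we put $\Phi_k=\Phi(H_k)$ and follow the product

$$
V_k(\kappa)=n\,g_k^TH_kg_k\;e^{\kappa\Phi_k}.
$$

Two settings are considered.

**(A)** The scaling is Jacobi, $w_-=w_+=1$, and all step lengths are admissible.

**(B)** All line searches are exact, and

$$
q:=\frac18\exp\Big(1+2\max_{\eta>0}\chi(\eta)\Big)<1.
$$

**Remark 1** For constant $w$, take $w_\pm=w$. Then $\max\chi=\phi(1/w)$ and $q=w^2e^{2/w-1}/8$, which is less than $1$ for $\frac12\le w\le3$. In particular, $a\equiv1$ and $H_0=I$ give $w=2$ and $q=\frac12$.

Any Lipschitz $w$ with $\frac34\le w\le\frac54$ is also allowed. With these two bounds, the inequality $\ln(1+\eta)\le\ln2+(\eta-1)/2$ gives $\chi(\eta)\le\frac23\ln2-\phi(\eta)$. Hence $q\le2^{4/3}e/8<0.86$.

**Lemma 7** *Under Assumption 1,*

$$
V_{k+1}(\kappa)\le\gamma\,e^{\kappa|\Delta_k|/w_-}\,V_k(\kappa). \tag{22}
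$$

*In setting* (A), *this holds for every $\kappa\ge2$ with $\gamma=2/\kappa$. In setting* (B), *it holds for $\kappa=2$ with $\gamma=q$.*

*Proof* We omit the subscript $k$ and let $Q=m-1+(\alpha-\beta)^2/\beta$. By Lemma 3 applied to $H'$, together with (10) and (11), it suffices to show that

$$
\frac e2\,Q\,m^{-\kappa}e^{\kappa\chi(\eta)}\le\gamma. \tag{23}
$$

In setting (B), $Q=m-1$ and $(m-1)m^{-2}\le\frac14$. This gives (23).

In setting (A), $\chi=-\phi$. Put $X=me^{\phi(\eta)}=me^{\eta-1}/\eta\ge1$. From (13), $\beta=m/\eta$ and $m\ge1$, we get

$$
Q\le m+\frac m\eta+\frac\eta m-3\le\frac{(m-1)(1+\eta)+(1-\eta)^2}{\eta}.
$$

We have $1+\eta\le e^\eta$. We also have $(1-\eta)^2\le e^\eta-e\eta$, because $(e^t-1-t)/t^2$ is increasing and equals $1/e$ at $t=-1$. Hence $Q\le e(X-1)$. Finally,

$$
(X-1)X^{-\kappa}\le\frac1\kappa\Big(1-\frac1\kappa\Big)^{\kappa-1}\le\frac1{2\kappa}.
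$$

The left side of (23) is therefore at most $e^2/(4\kappa)<2/\kappa$. □

**Theorem 2** *Let Assumption 1 hold. There is a constant $C$, independent of $n$ and $x_0$, with the following property. Suppose that $f$ is quadratic or that $E_0\le e^{-CN}$. Then, in setting* (A),

$$
E_{k+1}\le\Big(\frac{CN}{k}\Big)^{k/2}E_0\qquad\text{for all }k\ge CN,
$$

*and in setting* (B),

$$
E_{k+1}\le e^{CN}q^{k/2}E_0\qquad\text{for all }k\ge0.
$$

*Proof* Lemmas 2 and 5(b) give

$$
E_k^2\le C\,V_k(1)\le C\,V_k(\kappa)\qquad(\kappa\ge1). \tag{24}
$$

Lemma 5(c) gives $E_1\le CE_0$. With Theorem 1 and Lemma 5(b), this yields

$$
V_1(\kappa)\le CN\,e^{\kappa\Phi_1}E_0^2. \tag{25}
$$

We claim that

$$
\sum_{k\ge1}|\Delta_k|\le w_-. \tag{26}
$$

For quadratic $f$, we have $y_k=As_k$, so every $\Delta_k$ is zero. Otherwise, let $(\kappa_0,\gamma_0)=(4,\frac12)$ in setting (A) and $(\kappa_0,\gamma_0)=(2,q)$ in setting (B). Write $U_k=V_k(\kappa_0)$. By Lemma 2, we may take $\Lambda=C(1+\Phi_k)$ in Lemma 5(c). Using (24),

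$$
|\Delta_k|\le C(1+\Phi_k)^2E_k\le C(1+\Phi_k)^2e^{-\Phi_k/2}V_k(2)^{1/2}\le C_2U_k^{1/2}
$$

for a fixed constant $C_2$. Choose $\zeta>0$, independent of $n$, so small that

$$
\exp\big(\kappa_0C_2\sqrt\zeta/w_-\big)\le\gamma_0^{-1/2},\qquad\frac{C_2\sqrt\zeta}{1-\gamma_0^{1/4}}\le w_-.
$$

By (25) and Theorem 1, the hypothesis $E_0\le e^{-CN}$ gives $U_1\le\zeta$ when $C$ is large enough. Induction with (22) then gives $U_k\le\gamma_0^{(k-1)/2}\zeta$, and (26) follows.

By Theorem 1, there is a constant $C_1$ with $1+\Phi_1\le C_1N$. Multiplying the inequalities (22) and using (24)–(26), we obtain

$$
E_{k+1}^2\le CN\,\gamma^k\,e^{\kappa C_1N}E_0^2
$$

for every pair $(\kappa,\gamma)$ allowed in Lemma 7. In setting (B), this proves the assertion.

In setting (A), let $k\ge2C_1N$ and choose $\kappa=k/(C_1N)$. Then

$$
E_{k+1}^2\le CN\Big(\frac{2eC_1N}{k}\Big)^kE_0^2.
$$

Since $N\le k/(2C_1)$, the prefactor is at most the $k$th power of a constant and can be absorbed. □

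**Corollary 2** *Let Assumptions 1 and 2 hold in setting* (A) *or* (B). *For $0<\varepsilon\le\frac12$, let $k(\varepsilon)$ be the first $k$ with $E_k\le\varepsilon E_0$.*

(a) *If $f$ is quadratic, then in the three cases of Lemma 6, $k(\varepsilon)$ is respectively*

$$
O\big(\ln\tfrac1\varepsilon\big),\qquad O\big(n^{1-1/(2\mu)}+\ln\tfrac1\varepsilon\big),\qquad o(n)+O\big(\ln\tfrac1\varepsilon\big).
$$

(b) *For general $f$, suppose that $r$ has no zeros. There is $\delta_0>0$, independent of $n$, such that $k(\varepsilon)=O(\ln\frac1\varepsilon)$ uniformly in $n$ whenever $|\delta|\le\delta_0$.*

*Proof* Theorem 2 gives $k(\varepsilon)=O(N+\ln(1/\varepsilon))$, so (a) follows from Lemma 6. In (b), $N$ is bounded independently of $n$ and $\delta$. Lemma 5(a) and (b) give $E_0\le Cn\|g_0\|_1\le C|\delta|$. Hence Theorem 2 applies for small $|\delta|$. □

**Remark 2** Part (b) covers a step of load continuation, in which $x_0$ solves the discrete problem for a load that differs by $\delta r$. Only $x_0$ must be close to its target. The ratio of the extreme eigenvalues of $H_0A$ is of order $n^2$.

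## 5 Lower bounds on a model problem

In this section, let

$$
a\equiv1,\qquad W(t,u)=\tfrac12u^2-b(t)u,\qquad b\in C^2[0,1],\qquad x_0=0.
$$

Let $u_*$ solve $-u''+u=b$ with the boundary conditions selected by $\nu$.

A method is called a *span method* if $x_{k+1}\in\operatorname{span}\{g_0,\dots,g_k\}$ for every $k$. The conjugate gradient method is one. So are the BFGS, DFP and L-BFGS methods, with any step lengths, when their initial matrices are multiples of $I$. The proof below adapts the usual propagation argument for tridiagonal quadratics [14, Sect. 2.1].

**Theorem 3** *In each of the following cases, there is $\varepsilon_0>0$ such that the conclusion holds for all large $n$.*

(a) *If $b$ is a polynomial and $u_*$ is not, then every span method has $E_k\ge\varepsilon_0E_0$ for $k\le n/4$.*

(b) *If $b\ge0$, $b\not\equiv0$, and $b$ vanishes on an interval of length $\ell>0$, then MCQN has $E_k\ge\varepsilon_0E_0$ for $k\le\ell n/4$. This holds for every positive diagonal $H_0$ and all positive step lengths.*

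*Proof* Let $\bar u(i)=u_*(t_i)$. Taylor expansion shows that $\nabla f(\bar u)(i)$ is $O(h^4)$ for $1<i<n$ and $O(h^2)$ for $i=1,n$. By Lemma 5(a), $\|\bar u-x_*\|_\infty=O(h)$. The same lemma gives

$$
E_k\ge c\,\|x_k-\bar u\|_\infty-O(h),\qquad E_0\le Cn\|g_0\|_1\le C.
$$

It therefore suffices to bound $\|x_k-\bar u\|_\infty$ away from zero.

(a) Let $\mathcal P$ be the space of polynomials of degree at most $\deg b$. Second differences preserve $\mathcal P$. By induction, $g_k$ and $x_{k+1}$ agree on the indices $k<i\le n-k$ with samples of members of $\mathcal P$. For $k\le n/4$, there is thus $P\in\mathcal P$ with $x_k(i)=P(t_i)$ whenever $t_i\in[\frac14,\frac34]$.

The function $u_*$ is analytic and is not a polynomial. So $u_*$ and a basis of $\mathcal P$ have a nonsingular Gram matrix in $L^2(\frac14,\frac34)$. The corresponding discrete Gram matrices converge to it. Hence, for large $n$,

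$$
h\sum_{t_i\in[1/4,\,3/4]}\big(P(t_i)-u_*(t_i)\big)^2\ge c\qquad\text{for all }P\in\mathcal P.
$$

(b) Let $i_0,\dots,i_1$ be the indices of the grid points in the interval, and let $J_k=\{i\mid i_0+k\le i\le i_1-k\}$. We claim that for $i\in J_k$ we have $x_k(i)=g_k(i)=0$, and that row $i$ of $H_k$ is zero off the diagonal.

This is true for $k=0$. If it is true for $k$, then $s_k$ vanishes on $J_k$. Hence $y_k=As_k$ and $H_ky_k$ vanish on $J_{k+1}$. By (3), the rows of $H_k'$ indexed by $J_{k+1}$ equal those of $H_k$. By (6) and symmetry, they remain zero off the diagonal after completion. This proves the claim.

For $k\le\ell n/4$ and large $n$, it follows that $x_k$ vanishes at a grid point nearest to the midpoint of the interval. By the strong maximum principle, $u_*$ is positive at that midpoint. □

**Example 3** For $b=1+t$, the only polynomial solution of $-u''+u=b$ is $1+t$, which violates the Neumann conditions. For $b=t(1-t)$, it is $t(1-t)-2$, which violates the Dirichlet conditions. Theorem 3(a) and Corollary 2(a), with $r=-b$, give Table 1. The MCQN column holds for $H_0=I$ with exact line searches, and for $H_0=\frac12I$ with unit steps.

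**Table 1** Proved iteration counts for a fixed small relative error and large $n$

| Problem | CG, BFGS, DFP, L-BFGS | MCQN |
|---|---|---|
| Neumann, $b=1+t$ | more than $n/4$ | $O(1)$ |
| Dirichlet, $b=t(1-t)$ | more than $n/4$ | $O(\sqrt n)$ |

On the first problem, MCQN uses $O(n)$ arithmetic operations in total, while the standard implementations of the other methods use $\Omega(n^2)$.

## 6 Concluding remarks

Completion was introduced into quasi-Newton updating to save memory without solving the convex subproblems of earlier sparse updates such as [5]. We have shown that it can also change the order of the iteration count. For Neumann problems of the form (1) with a Lipschitz initial residual that has no zeros, the first completion produces a matrix spectrally equivalent to the inverse Hessian. In settings (A) and (B), the unmodified method then converges at a mesh-independent rate, globally for quadratic objectives and locally otherwise.

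Several cases remain open.

- The results do not explain the particular run in [18, Table 2] that prompted the question. Its residual is close to a nonzero constant up to a Dirichlet boundary, so $N$ is of order $n$. Any gain there would have to build up over several updates.
- We have not proved that the exponent $1-1/(2\mu)$ in Corollary 2 is sharp.
- Theorem 1 allows every positive Lipschitz scaling, whereas Theorem 2 needs (A) or (B).
- The DFP version, wider bands and higher space dimensions are not treated.
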